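# A Short Soundness Proof for the Hoare Logic of Quantum Error Correcting Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhou, Fang, Zhao and Ying verify quantum error correcting (QEC) programs with a Hoare logic whose assertions are built from Pauli expressions and denote subspaces. We give a short, self-contained proof of their main theorem, that this logic is sound for partial correctness. The proof covers all rules (with two evident misprints corrected), mixed states and unbounded loops. It follows one computation at a time. All axioms then reduce to taking components in an orthogonal decomposition, and the remaining rules have their classical proofs. No weakest preconditions, dual super-operators, Sasaki projections or loop approximants are needed for soundness. A separate argument gives relative completeness for programs whose loops write only to variables of finite type.

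## 1 Introduction

An error correction routine measures syndromes, processes them classically, and applies gates that depend on the result. Huang et al. [1] designed a program logic for such routines and built the verifier Veri-QEC on it. The verifier rests on their soundness theorem [1, Theorem 4.3]: every derivable Hoare triple is valid for partial correctness.

**Technical challenge.** Two features separate this theorem from its classical counterpart.

- *Disjunction is a sum of subspaces.* A state can satisfy a disjunction without satisfying either disjunct. The axioms for measurement and initialization therefore cannot be checked by asking which disjunct holds.
- *Outputs are sums over computations.* Different measurement histories can end in the same classical memory, and a loop can have infinitely many histories.

**Contributions.**

- *A direct proof of soundness* (Section 4.3). In both axioms the disjuncts lie in orthogonal subspaces, and the command projects onto exactly those subspaces. Each branch thus receives the component that belongs to it. Satisfaction is a linear condition on the state, so the sum over computations can be taken once, in the last line of the proof.
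- *Completeness for a class of loops* (Appendix A.2). The logic is relatively complete when every variable written inside a loop has finite type. This includes the loop-free case [1, Theorem A.11]. The soundness proof does not depend on it.

**Comparison to existing proofs.** The proof in [1, Appendices A.5–A.7] passes through weakest liberal preconditions (wlp). The table shows what replaces each part.

| Part | In [1] | Here |
|---|---|---|
| Framework | Semantic assertions, and a wlp defined by kernels of dual super-operators and justified by a trace lemma | The given transition rules |
| Measurement | Identities for the Sasaki projection | Components of a vector |
| Initialization | Simulation by a program with an auxiliary variable | The same argument as for measurement |
| Sequencing | A composition law for wlp, exchanging sums, supports and meets | The two premises in turn |
| Loops | Syntactic approximants and their limit | Induction along one computation |

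Both proofs need the fact that a gate acts on Pauli expressions by substitution, and we prove it again. We take only definitions from [1]. Viewing measurement as nondeterministic choice is an older idea [5, 6], and Section 5 gives further credits.

## 2 Motivating Example: A Parity Check

### 2.1 Basic notation

Let $\mathcal H=(\mathbb C^2)^{\otimes n}$. A partial density operator is a positive operator $\rho$ on $\mathcal H$ of trace at most one. Its support equals its range $\operatorname{ran}\rho$. We use two facts.

- **(R1)** $\operatorname{ran}(K\rho K^\dagger)\subseteq K\operatorname{ran}\rho$ for every operator $K$.
- **(R2)** If all terms of a finite or convergent sum of operators have range in a subspace $V$, then so does the sum.

The first is immediate. The second holds because $\operatorname{ran}\rho\subseteq V$ is the linear equation $\Pi\rho=\rho$, where $\Pi$ is the orthogonal projector onto $V$.

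The gates are the Pauli matrices $X,Y,Z$, together with
$$H=\tfrac1{\sqrt2}(X+Z),\qquad \mathsf S=\operatorname{diag}(1,\mathrm i),\qquad T=\operatorname{diag}(1,e^{\mathrm i\pi/4}),$$
and CNOT, CZ and iSWAP. In the convention of [1], iSWAP fixes $|00\rangle$ and $|11\rangle$, and exchanges $|01\rangle$ and $|10\rangle$ with a factor $-\mathrm i$. Subscripts name the qubits acted on.

### 2.2 Measuring one syndrome

Suppose a coherent error turns $|00\rangle$ into $\psi=\alpha|00\rangle+\beta|01\rangle$, with $\alpha\beta\ne0$. We measure $Z_1Z_2$, store the outcome in $x$, and want the postcondition $Z_1\wedge(-1)^xZ_2$.

The measurement axiom gives a precondition whose two disjuncts denote $\mathbb C|00\rangle$ and $\mathbb C|01\rangle$. The vector $\psi$ lies in their sum but in neither of them. However, outcome $0$ leaves the summand $\alpha|00\rangle$, and outcome $1$ leaves the summand $\beta|01\rangle$. Each meets the postcondition. The general proof is this same calculation.

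## 3 The Assertion Logic

### 3.1 Assertions and satisfaction

A memory $m$ gives each classical variable a value of its type. Classical expressions are built from variables and constants by fixed total operations, and $m(e)$ is the value of $e$ in $m$. We identify false and true with $0$ and $1$. With $b$ a Boolean expression and $a$ a natural-number expression, the scalars, Pauli expressions and assertions are
$$
\begin{aligned}
c&::=(-1)^b\mid\sqrt2\mid c/2^a\mid c+c\mid -c\mid cc,\\
P&::=X_i\mid Y_i\mid Z_i\mid cP\mid PP\mid P+P,\\
A&::=b\mid P\mid\neg A\mid A\wedge A\mid A\vee A\mid A\Rightarrow A.
\end{aligned}
$$

In memory $m$, a Pauli expression evaluates to an operator $\hat P_m$, which need not be Hermitian. An assertion denotes a subspace $[\![A]\!]_m$ of $\mathcal H$:

- $[\![b]\!]_m$ is $\mathcal H$ if $m(b)=1$, and $\{0\}$ otherwise;
- $[\![P]\!]_m=\{\psi:\hat P_m\psi=\psi\}$;
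- $\neg,\wedge,\vee$ denote orthogonal complement, intersection and sum;
- $A\Rightarrow B$ denotes the same subspace as $\neg A\vee(A\wedge B)$.

Since a Boolean assertion denotes $\mathcal H$ or $\{0\}$, conjunction with one that is true in $m$ has no effect at $m$, and
$$[\![(\neg b\wedge A_0)\vee(b\wedge A_1)]\!]_m=[\![A_{m(b)}]\!]_m. \tag{1}$$

A classical-quantum state $\mu$ maps memories to partial density operators. It satisfies $A$, written $\mu\models A$, if $\operatorname{ran}\mu(m)\subseteq[\![A]\!]_m$ for all $m$. The *singleton* $(m,\rho)$ has value $\rho$ at $m$ and zero elsewhere, so
$$(m,\rho)\models A\iff\operatorname{ran}\rho\subseteq[\![A]\!]_m .$$
Entailment $A\models B$ means that every state satisfying $A$ satisfies $B$.

### 3.2 Substitution

Each gate $U$ has a simultaneous substitution $\sigma_U$ on the letters $X_r,Y_r,Z_r$, given in Table 1.

**Table 1.** Gate substitutions. Unlisted letters are unchanged.

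| $U$ | $\sigma_U$ |
|---|---|
| $X_i$, $Y_i$ or $Z_i$ | negate the other two letters on qubit $i$ |
| $H_i$ | $X_i\mapsto Z_i,\ Y_i\mapsto-Y_i,\ Z_i\mapsto X_i$ |
| $\mathsf S_i$ | $X_i\mapsto-Y_i,\ Y_i\mapsto X_i$ |
| $T_i$ | $X_i\mapsto\frac1{\sqrt2}(X_i-Y_i),\ Y_i\mapsto\frac1{\sqrt2}(X_i+Y_i)$ |
| $\mathrm{CNOT}_{ij}$ | $X_i\mapsto X_iX_j,\ Y_i\mapsto Y_iX_j,\ Y_j\mapsto Z_iY_j,\ Z_j\mapsto Z_iZ_j$ |
| $\mathrm{CZ}_{ij}$ | $X_i\mapsto X_iZ_j,\ Y_i\mapsto Y_iZ_j,\ X_j\mapsto Z_iX_j,\ Y_j\mapsto Z_iY_j$ |
| $\mathrm{iSWAP}_{ij}$ | $X_i\mapsto Z_iY_j,\ Y_i\mapsto-Z_iX_j,\ Z_i\mapsto Z_j,\ X_j\mapsto Y_iZ_j,\ Y_j\mapsto-X_iZ_j,\ Z_j\mapsto Z_i$ |

**Lemma 3.1 (Substitution).** For every assertion $A$ and memory $m$,
$$[\![A[e/x]]\!]_m=[\![A]\!]_{m[m(e)/x]},\qquad [\![A\sigma_U]\!]_m=U^\dagger[\![A]\!]_m .$$

*Proof.* Both sides of the first equation evaluate $A$ with the value $m(e)$ at each occurrence of $x$.

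For the second, Table 1 sends each letter $p$ to $U^\dagger pU$. These standard matrix identities are checked in Appendix A.1. Conjugation respects sums, products and scalar multiples, so $P\sigma_U$ evaluates to $U^\dagger\hat P_mU$, whose fixed space is $U^\dagger[\![P]\!]_m$. The map $V\mapsto U^\dagger V$ fixes $\{0\}$ and $\mathcal H$, which settles Boolean atoms. Since $U$ is unitary, the map also commutes with orthogonal complements, intersections and sums, which settles the connectives. ∎

## 4 The Programming Language and the Soundness of Its Logic

### 4.1 Programs and their semantics

Programs are given by
$$
\begin{aligned}
S::={}&\mathbf{skip}\mid x:=e\mid \bar q\mathrel{*\!=}U\mid x:=\mathbf{meas}[P]\mid q_i:=|0\rangle\\
&\mid S;S\mid\mathbf{if}\ b\ \mathbf{then}\ S_1\ \mathbf{else}\ S_0\ \mathbf{end}\mid\mathbf{while}\ b\ \mathbf{do}\ S\ \mathbf{end},
\end{aligned}
$$
where $\bar q$ lists the one or two distinct qubits on which $U$ acts. The commands on the first line are *atomic*. From $(m,\rho)$ they terminate in one step, with these results:

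- $\mathbf{skip}$ gives $(m,\rho)$;
- $x:=e$ gives $(m[m(e)/x],\rho)$;
- $\bar q\mathrel{*\!=}U$ gives $(m,U\rho U^\dagger)$;
- $x:=\mathbf{meas}[P]$ has two transitions, giving $(m[k/x],\Pi_k\rho\Pi_k)$ for $k=0,1$, where $\Pi_0$ and $\Pi_1$ project onto $[\![P]\!]_m$ and $[\![P]\!]_m^\perp$;
- $q_i:=|0\rangle$ gives $\big(m,\sum_{k=0,1}|0\rangle_i\langle k|\,\rho\,|k\rangle_i\langle0|\big)$.

Control flow is classical. The program $S_1;S_2$ executes $S_1$ until it terminates and then executes $S_2$. A conditional steps to $S_{m(b)}$. A loop terminates if $m(b)=0$, and otherwise steps to its body followed by itself. Testing a guard leaves the state unchanged.

For singletons $s,t$, write $s\Downarrow_S t$ if some computation of $S$ from $s$ terminates in $t$. The denotational semantics used in [1] is the one induced by these transitions [2, Section 4]. By definition, it adds the final states, with one term for each terminating computation:
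$$[\![S]\!](s)(m')=\sum_{\substack{\text{computations of }S\text{ from }s\\ \text{terminating in some }(m',\rho')}}\rho'. \tag{2}$$

### 4.2 Validity and the proof system

A triple is *valid for partial correctness*, written $\models\{A\}S\{B\}$, if $s\models A$ implies $[\![S]\!](s)\models B$ for every singleton $s$. We write $\vdash\{A\}S\{B\}$ if it is derivable from the axioms
$$
\begin{array}{ll}
\text{(Skip)}&\{B\}\ \mathbf{skip}\ \{B\}\\[2pt]
\text{(Assign)}&\{B[e/x]\}\ x:=e\ \{B\}\\[2pt]
\text{(U)}&\{B\sigma_U\}\ \bar q\mathrel{*\!=}U\ \{B\}\\[2pt]
\text{(Meas)}&\{(P\wedge B[0/x])\vee(\neg P\wedge B[1/x])\}\ x:=\mathbf{meas}[P]\ \{B\}\\[2pt]
\text{(Init)}&\{(Z_i\wedge B)\vee(-Z_i\wedge B\sigma_{X_i})\}\ q_i:=|0\rangle\ \{B\}
\end{array}
$$
by the rules
$$
\text{(Seq)}\ \frac{\{A\}S_1\{C\}\quad\{C\}S_2\{B\}}{\{A\}\,S_1;S_2\,\{B\}}
\qquad
\text{(Con)}\ \frac{A\models A'\quad\{A'\}S\{B'\}\quad B'\models B}{\{A\}S\{B\}}
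$$
$$
\text{(If)}\ \frac{\{A_0\}S_0\{B\}\quad\{A_1\}S_1\{B\}}{\{(\neg b\wedge A_0)\vee(b\wedge A_1)\}\ \mathbf{if}\ b\ \mathbf{then}\ S_1\ \mathbf{else}\ S_0\ \mathbf{end}\ \{B\}}
$$
$$
\text{(While)}\ \frac{\{b\wedge A\}S\{A\}}{\{A\}\ \mathbf{while}\ b\ \mathbf{do}\ S\ \mathbf{end}\ \{\neg b\wedge A\}}.
$$

This is [1, Fig. 3], with its nine gate axioms written as one schema and two misprints corrected. In the version we used, (While) ends in $\neg b\wedge B$ with $B$ unconstrained, and (Con) concludes $\{A\}S\{A\}$. Neither is sound when read literally. We use the standard forms, and the form of (While) above is the one proved in [1, Appendix A.7].

### 4.3 The soundness theorem

**Theorem 4.1 (Soundness; [1, Theorem 4.3]).** For all assertions $A,B$ and every program $S$, if $\vdash\{A\}S\{B\}$ then $\models\{A\}S\{B\}$.

*Proof.* We show by induction on the derivation that, for all singletons $s$ and $t$,
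$$s\models A\ \text{ and }\ s\Downarrow_S t\quad\Longrightarrow\quad t\models B. \tag{$*$}$$

**Axioms.** Let $s=(m,\rho)$. Each atomic command projects onto the pieces of an orthogonal decomposition $\mathcal H=\bigoplus_kV_k$, applies a unitary $U_k$ to piece $k$, and sets the memory to $m_k$:

| Axiom | $V_k$ | $U_k$ | $m_k$ |
|---|---|---|---|
| (Skip) | $\mathcal H$ | $I$ | $m$ |
| (Assign) | $\mathcal H$ | $I$ | $m[m(e)/x]$ |
| (U) | $\mathcal H$ | $U$ | $m$ |
| (Meas) | $[\![P]\!]_m,\ [\![P]\!]_m^\perp$ | $I,\ I$ | $m[0/x],\ m[1/x]$ |
| (Init) | $[\![Z_i]\!]_m,\ [\![-Z_i]\!]_m$ | $I,\ X_i$ | $m,\ m$ |

Precisely, let $\Pi_k$ project onto $V_k$ and put $K_k=U_k\Pi_k$. In the first four rows, $t=(m_k,K_k\rho K_k^\dagger)$ for some $k$. In the last row $K_k=|0\rangle_i\langle k|$, so $t=(m,\sum_kK_k\rho K_k^\dagger)$.

By Lemma 3.1, in every row the precondition of the axiom denotes
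$$[\![A]\!]_m=\sum_k\Big(V_k\cap U_k^\dagger[\![B]\!]_{m_k}\Big). \tag{3}$$
Take $\psi\in\operatorname{ran}\rho$. Since $s\models A$, we can write $\psi=\sum_k\psi_k$ with $\psi_k$ in the $k$-th summand of (3). The $V_k$ are orthogonal, so $\Pi_k\psi=\psi_k$, and hence
$$K_k\psi=U_k\psi_k\in[\![B]\!]_{m_k}.$$
By (R1), each $K_k\rho K_k^\dagger$ has range in $[\![B]\!]_{m_k}$. Thus $t\models B$, using (R2) in the last row.

**Rules.** Assume $(*)$ for the premises. Let $s=(m,\rho)$ satisfy the precondition of the conclusion, and let a computation from $s$ terminate in $t$.

- (Seq). There is $u$ with $s\Downarrow_{S_1}u\Downarrow_{S_2}t$. The premises give $u\models C$ and then $t\models B$.
- (Con). We obtain in turn $s\models A'$, $t\models B'$ and $t\models B$.
- (If). By (1), $s\models A_{m(b)}$. Also $s\Downarrow_{S_{m(b)}}t$, so $t\models B$.
- (While). There is a chain $s=s_0\Downarrow_S s_1\Downarrow_S\cdots\Downarrow_S s_\ell=t$, with $\ell\ge0$, in which $b$ is true at $s_r$ for $r<\ell$ and false at $t$. If $r<\ell$ and $s_r\models A$, then $s_r\models b\wedge A$, so $s_{r+1}\models A$. Hence $t\models A$, and so $t\models\neg b\wedge A$.

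This proves $(*)$. Finally, let $s\models A$ and fix $m'$. By $(*)$, every term of (2) has range in $[\![B]\!]_{m'}$. By (R2), so does the sum. Therefore $[\![S]\!](s)\models B$. ∎

The proof assumes nothing about termination. The measured expression $P$ may be non-Hermitian, and it may contain the variable $x$ that receives the outcome.

## 5 Related Work

*Reasoning along computations.* The four rule cases are the textbook soundness proof for Hoare logic [3, 4]. The closest earlier work in method is that of Baltag and Smets [5], who interpret quantum programs as relations on pure states. Unruh [6] regards Hoare logic with subspace predicates as folklore, and notes that it treats probability as nondeterminism. Ying [12] keeps the outputs of separate computations apart in a multiset. Our contribution is to apply this viewpoint to the syntactic system of [1], with the single formula (3) accounting for all of its axioms.

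*Subspace assertions.* Zhou, Yu and Ying [7] derive a logic of projections from quantitative quantum Hoare logic [8], a route that needs the metatheory of the quantitative logic first. Feng, Zhou and Xu [9] describe weakest liberal preconditions through dual super-operators and the Sasaki implication. Formula (3) is an elementary form of the preconditions found there and in [1].

*Pauli assertions.* Tracking Pauli operators under conjugation is Gottesman's Heisenberg representation [10]. Sundaram et al. [11] use linear combinations of them to handle $T$ gates in a program logic. The Pauli-expression case of Lemma 3.1 is the content of [1, Theorem 3.1], which builds on their work.

*Classical logics for quantum programs.* Ye and Palsberg [13] use a Hoare logic with Boolean predicates and relational semantics for a Clifford language. Li, Tagba and Potanin [14] translate Qafny triples into classical Hoare logic. These works concern other languages and assertions.

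## 6 Discussion

The soundness proof uses the gate set only through the identities $p\sigma_U=U^\dagger pU$. A further gate can be added whenever these conjugates are Pauli expressions, with no other change to the argument.

The original theorem has been checked in Coq [1], whereas our proof has not been mechanized. Huang et al. also ask whether their logic is complete for loops. Theorem A.1 answers this when loops write only to variables of finite type, as in repeated syndrome extraction with Boolean outcomes. It does not cover loops that update unbounded integers.

## References

1. Q. Huang, L. Zhou, W. Fang, M. Zhao and M. Ying. Efficient formal verification of quantum error correcting programs. *Proc. ACM Program. Lang.* 9 (PLDI), Article 190, 2025. arXiv:2504.07732.
2. Y. Feng and M. Ying. Quantum Hoare logic with classical variables. *ACM Trans. Quantum Comput.* 2(4), 2021. arXiv:2008.06812.
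3. C. A. R. Hoare. An axiomatic basis for computer programming. *Commun. ACM* 12(10), 1969.
4. K. R. Apt, F. S. de Boer and E.-R. Olderog. *Verification of Sequential and Concurrent Programs*, 3rd ed. Springer, 2009.
5. A. Baltag and S. Smets. LQP: the dynamic logic of quantum information. *Math. Struct. Comput. Sci.* 16(3), 2006. arXiv:2110.01361.
6. D. Unruh. Quantum Hoare logic with ghost variables. *LICS*, 2019. arXiv:1902.00325.
7. L. Zhou, N. Yu and M. Ying. An applied quantum Hoare logic. *PLDI*, 2019.
8. M. Ying. Floyd–Hoare logic for quantum programs. *ACM Trans. Program. Lang. Syst.* 33(6), 2011.
9. Y. Feng, L. Zhou and Y. Xu. Refinement calculus of quantum programs with projective assertions. arXiv:2311.14215, 2023.
10. D. Gottesman. The Heisenberg representation of quantum computers. arXiv:quant-ph/9807006, 1998.
11. A. Sundaram, R. Rand, K. Singhal and B. Lackey. Hoare meets Heisenberg: a lightweight logic for quantum programs. arXiv:2101.08939.
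12. M. Ying. A practical quantum Hoare logic with classical variables, I. arXiv:2412.09869, 2024.
13. J. Z. Ye and J. Palsberg. Parametric proof-carrying compilation for quantum error-correction. arXiv:2611.12985, 2026.
14. L. Li, Z. D. Tagba and A. Potanin. Connecting quantum proof systems and Hoare logic. arXiv:2610.34723, 2026.
15. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7(1), 1978.

## A Supplementary Material for Sections 3 and 4

### A.1 The gate identities

We check that Table 1 lists $U^\dagger pU$. Letters on other qubits commute with $U$ and are fixed.

- **Pauli gates and $H$.** Distinct Pauli matrices anticommute, which gives the first row. Conjugation by $H$ exchanges $X$ and $Z$, so it negates $Y=\mathrm iXZ$.

- **$\mathsf S$ and $T$.** The matrix $D=\operatorname{diag}(1,e^{\mathrm i\theta})$ commutes with $Z$. Since $X+\mathrm iY=2|0\rangle\langle1|$, we have $D^\dagger(X+\mathrm iY)D=e^{\mathrm i\theta}(X+\mathrm iY)$. Comparing Hermitian and anti-Hermitian parts gives
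$$D^\dagger XD=\cos\theta\,X-\sin\theta\,Y,\qquad D^\dagger YD=\sin\theta\,X+\cos\theta\,Y.$$
Take $\theta=\pi/2$ and $\theta=\pi/4$.

- **CNOT and CZ.** These are the Hermitian unitaries $U=\frac12(I+Z_i+Q-Z_iQ)$, with $Q=X_j$ and $Q=Z_j$ respectively. A letter commuting with both $Z_i$ and $Q$ is fixed. If $p$ anticommutes only with $Z_i$, then $Up=pQU$, so $U^\dagger pU=pQ$. Symmetrically, if $p$ anticommutes only with $Q$, then $U^\dagger pU=pZ_i$. No letter anticommutes with both.

- **iSWAP.** On the computational basis one sees that $\mathrm{iSWAP}=\mathrm{SWAP}\cdot\mathrm{CZ}\cdot\mathsf S_i^\dagger\mathsf S_j^\dagger$. Conjugating by the three factors in turn, with $\theta=-\pi/2$ for the last, gives
$$X_i\mapsto X_j\mapsto Z_iX_j\mapsto Z_iY_j,\qquad Y_i\mapsto Y_j\mapsto Z_iY_j\mapsto-Z_iX_j,$$
and sends $Z_i$ to $Z_j$. The gate is symmetric in $i$ and $j$, which gives the other three entries.

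### A.2 Relative completeness

The argument follows Cook's scheme [15]. For loops it uses a decreasing chain of subspaces, as Feng, Zhou and Xu [9] do for programs without classical variables.

**Theorem A.1 (Completeness for loops over finite types).** Suppose that every variable written by an assignment or measurement inside a loop of $S$ has finite type. Then $\models\{A\}S\{B\}$ implies $\vdash\{A\}S\{B\}$, where all true entailments are available in (Con).

*Proof.* Positivity gives two converses to the facts of Section 2.1:

- if a sum of positive operators has range in $V$, then so does each term;
- if $\rho\ge0$ and $\operatorname{ran}(K\rho K^\dagger)\subseteq V$, then $K\operatorname{ran}\rho\subseteq V$.

For both, take $\phi\perp V$ and use that $\langle\chi|\tau|\chi\rangle=0$ forces $\tau\chi=0$ when $\tau\ge0$. In the first case each term annihilates $\phi$. In the second, $\rho K^\dagger\phi=0$, so $\phi\perp K\operatorname{ran}\rho$.

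Write $s\models[S]B$ if $t\models B$ whenever $s\Downarrow_S t$. By the first converse and (2), if $\models\{A\}S\{B\}$, then $s\models A$ implies $s\models[S]B$. Entailment can be checked on singletons. By (Con), it therefore suffices to find an assertion $W(S,B)$ such that
$$\vdash\{W(S,B)\}S\{B\}\qquad\text{and}\qquad s\models[S]B\ \Longrightarrow\ s\models W(S,B).$$
By $(*)$, this implication is then an equivalence. We construct $W(S,B)$ for all $B$ by induction on $S$.

For an atomic command, take the precondition of its axiom. If $(m,\rho)\models[S]B$ and $\psi\in\operatorname{ran}\rho$, the two converses give $K_k\psi\in[\![B]\!]_{m_k}$ for each $k$. Hence $\psi=\sum_k\Pi_k\psi$ lies in the subspace (3).

For a sequence, take $W(S_1,W(S_2,B))$. For a conditional, take $(\neg b\wedge W(S_0,B))\vee(b\wedge W(S_1,B))$. The triples follow from (Seq) and (If), and the implications follow from the induction hypothesis and (1).

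For $L=\mathbf{while}\ b\ \mathbf{do}\ S\ \mathbf{end}$, define
$$C_0=b\vee\neg b,\qquad C_{r+1}=(\neg b\wedge B)\vee(b\wedge W(S,C_r)).$$
Then, for $s=(m,\rho)$,
$$s\models C_{r+1}\iff\begin{cases}s\models B&\text{if }m(b)=0,\\ s\models[S]C_r&\text{if }m(b)=1.\end{cases} \tag{4}$$
Induction on $r$ shows that $C_{r+1}\models C_r$, and that $s\models[L]B$ implies $s\models C_r$.

Put two memories in the same block if they agree on all variables that $S$ does not write. All blocks have the same finite size $M$, and a computation of $S$ stays in its block. By (4), once $C_r$ and $C_{r+1}$ denote the same subspaces throughout a block, all later terms do too. Until then, the sum of $\dim[\![C_r]\!]_m$ over the block strictly decreases from its initial value $N=2^nM$. Thus $C_N$ and $C_{N+1}$ agree at every memory, and so
$$b\wedge C_N\models W(S,C_N),\qquad\neg b\wedge C_N\models B.$$
Applying (Con), (While) and (Con) gives $\vdash\{C_N\}L\{B\}$. We may therefore take $W(L,B)=C_N$. ∎
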